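# Multi-Turn Preference Learning with Polylogarithmic Regret via Local Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that calls external tools must learn both which trajectories are preferred and how its environment responds. For this multi-turn problem with a KL-regularized objective, Xiong et al. (2024) proved a regret bound of order $\sqrt T$. Later logarithmic bounds for KL-regularized learning concern single-turn problems or value classes of small pointwise eluder dimension. We give an online iterative algorithm with regret
$$\widetilde O\Big(\eta^{-1}\big(\kappa^{-1}d_{\mathcal U}\log|\mathcal U|+B^2H\,d_{\rm loc}\log|\mathcal P|\big)\Big)$$
for trajectory-level preferences and unknown, history-dependent transitions. The coefficient $d_{\rm loc}$ is small whenever the environment following each history can be estimated in total variation at the ordinary rate $n^{-1/2}$. In particular, it is polynomial for revealing POMDPs. Lower bounds show that the dependence on $\eta,\kappa,d_{\mathcal U},B,H,d_{\rm loc}$ and $\log|\mathcal P|$ is optimal up to logarithmic factors. Under the unchanged assumptions of Xiong et al., the same algorithm improves both terms of their bound. We also prove that those assumptions alone cannot rule out $\sqrt T$ regret.

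## 1 Introduction

Language models increasingly solve problems over several turns, exchanging messages with an interpreter or a user whose internal state they cannot see. They are often trained from comparisons of whole trajectories, with a KL penalty toward an initial policy.

Xiong et al. (2024) formulated this process as a Markov decision process over histories. In each round a main policy is compared with an exploration policy, and regret is measured on the main policy. Their main theorem states that
$$\mathrm{Reg}(T)\lesssim \kappa^{-1}B\sqrt{d_{\mathcal U}T\log(|\mathcal U|T/\delta)}+B^2H\,\xi\big(T,c\log(|\mathcal P|HT/\delta)\big),\tag{1}$$
less a nonnegative KL term. Here $d_{\mathcal U}$ and $\xi$ measure the complexity of the utility class $\mathcal U$ and the transition class $\mathcal P$. Typically $\xi$ grows like $\sqrt T$. The condition defining $\xi$ involves only total variation distances between trajectory laws, so it accommodates hidden states.

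KL regularization has since been shown to permit logarithmic regret (Zhao et al., 2025). That analysis sums squared errors at individual state-action pairs, which a total variation condition does not control. Can regret be polylogarithmic in $T$, and polynomial in the other parameters, for the environments that (1) was designed to cover?

The answer depends on where the total variation condition is imposed.

- If it holds for the continuation of every history, the regret is polylogarithmic and linear in $1/\eta$ (Theorem 1 and Proposition 2). This covers revealing POMDPs (Corollary 1), for which we know of no earlier bound of this kind.
- If it holds only at the start of the episode, as in (1), both terms of (1) can be improved (Theorem 2), but $\sqrt T$ regret can be unavoidable (Theorem 3(a)).
- Both terms of Theorem 1 are necessary up to logarithmic factors (Theorem 3(b) and (c)).

The key step is *local exploration*. We follow the main policy to a random turn, and then run the experiment that best tests the current transition model from the history reached. Regularized regret is quadratic in the errors at exactly these histories. The experiment converts those squared errors into online prediction loss, whose total is $O(\log(|\mathcal P|/\delta))$. No resets are needed.

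### 1.1 Problem Formulation

We use the model of Xiong et al. (2024). The prompt, action and observation spaces $\mathcal X,\mathcal A,\mathcal O$ are finite but may be arbitrarily large. A prompt $s_1=x$ is drawn from a known distribution $d_0$. At step $h$ the agent draws $a_h\sim\pi_h(\cdot|s_h)$. If $h<H$, it receives $o_h\sim P_h(\cdot|s_h,a_h)$ and moves to the history $s_{h+1}=(s_h,a_h,o_h)$. The trajectory $\tau=(s_H,a_H)$ has law
$$P^\pi(\tau)=d_0(x)\pi(\tau)P(\tau),\qquad \pi(\tau)=\prod_{h\le H}\pi_h(a_h|s_h),\qquad P(\tau)=\prod_{h<H}P_h(o_h|s_h,a_h).$$

Fix a reference policy $\pi_0$ and $\eta>0$. Utilities take values in $[0,B]$, where $B\ge1$. Define
$$J(\pi;u,P)=\mathbb E_{\pi,P}\Big[u(\tau)-\eta\sum_{h=1}^H \mathrm{KL}\big(\pi_h(\cdot|s_h)\,\|\,\pi_{0,h}(\cdot|s_h)\big)\Big].$$
The true utility $u^*$ and kernel $P^*$ belong to known finite classes $\mathcal U$ and $\mathcal P$. We write $J(\pi)=J(\pi;u^*,P^*)$, with maximizer $\pi^*$.

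In round $t\in[T]$, where $T\ge2$, the learner chooses policies $\pi_t^1$ and $\pi_t^2$. They are run independently on a common fresh prompt, producing a pair $y_t=(\tau_t^1,\tau_t^2)$. The first trajectory is preferred with probability $\sigma(u^*(y_t))$, where $\sigma$ is the sigmoid and $u(y):=u(\tau^1)-u(\tau^2)$. As in (1),
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big(J(\pi^*)-J(\pi_t^1)\big),\qquad \kappa=\frac1{2+e^B+e^{-B}}.$$

Let $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ be the squared Hellinger distance. We write $\mathrm{TV}(P,P';\pi)$ and $D(P,P';\pi)$ for the distances between $P^\pi$ and $P'^\pi$. A subscript $s$ means that both processes start at the history $s$. Put
$$\mathrm{dist}(P,P')=\max_\pi \mathrm{TV}(P,P';\pi),\qquad \mathrm{dist}_s(P,P')=\max_\pi \mathrm{TV}_s(P,P';\pi).$$
Because states are histories, a mixture of policies is equivalent to one policy whose weights $\pi(\tau)$ are the averaged weights. Both $D^2$ and $D_s^2$ are linear under such mixtures.

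The two complexity measures in (1) are the following.

**Definition 1 (Eluder coefficient; Zhang, 2023).** $d_{\mathcal U}$ is the least $d\ge1$ such that, for all pairs $y_1,\dots,y_T$ and all $f_t=u_t-u^*$ with $u_t\in\mathcal U$,
$$\sum_{t=2}^T|f_t(y_t)|\le\Big(d\sum_{t=2}^T\Big(1+\sum_{i<t}f_t(y_i)^2\Big)\Big)^{1/2}.$$

**Definition 2 (Eluder-type condition; Liu et al., 2023).** The class $\mathcal P$ satisfies the condition with center $P$ and function $\xi$ if, for all $n$, $\Delta$, kernels $P_1,\dots,P_n\in\mathcal P$ and policies $\pi_1,\dots,\pi_n$,
$$\sum_{i<t}\mathrm{TV}(P_t,P;\pi_i)^2\le\Delta\ \text{ for all }t\le n\quad\Longrightarrow\quad\sum_{t\le n}\mathrm{TV}(P_t,P;\pi_t)\le\xi(n,\Delta).$$
It satisfies the condition *at history $s$* if this holds with $\mathrm{TV}_s$ in place of $\mathrm{TV}$. We absorb the dimension parameter into $\xi$.

**Example 1 (Revealing POMDPs).** Suppose the environment has a hidden state $z_h\in[S]$, with $z_{h+1}\sim \mathsf T_{h,a_h}(\cdot|z_h)$ and $o_h\sim \mathsf E_h(\cdot|z_{h+1})$. It is *$\alpha$-revealing* if each matrix $\mathsf E_h$ has a left inverse $\mathsf E_h^+$ with $\|\mathsf E_h^+\|_{1\to1}\le1/\alpha$. The matrices and the law of $z_1$ may depend on the prompt. The kernel $P$ is obtained from the Bayes filter, which we restart from a fixed distribution after an observation of probability zero. Tabular MDPs are the case $\mathsf E_h=I$.

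**Notations.** The symbol $\lesssim$ hides only absolute constants, and $\ell=\log(eT)$. Appendix A lists the main symbols.

### 1.2 Related Work

**Fast rates under KL regularization.** Tiapkin et al. (2023) obtained fast sample complexity for regularized MDPs, and Zhao et al. (2024) did so for contextual bandits and single-turn RLHF. Zhao et al. (2025) proved logarithmic regret for bandits and MDPs with reward feedback. Their MDP result assumes a Bellman-complete value class of small pointwise eluder dimension. Hong et al. (2026) treat misspecification, and Ji et al. (2026) give nearly matching bounds for multi-armed bandits. These regret bounds charge every executed policy, so they are not special cases of ours.

For single-turn preferences, Wu et al. (2026) obtain logarithmic regret by optimism. Wu et al. (2025) and Wang et al. (2026) obtain it by greedy sampling, with factors exponential in $1/\eta$. The quadratic effect of estimation errors on regularized regret is the common idea of this literature, and we use it too.

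**Preference learning with unknown transitions.** Wang et al. (2023) and Pavlovic et al. (2026), among others, study the unregularized objective. The closest work is Xiong et al. (2024), whose protocol, planning oracle and likelihood confidence sets we keep.

**Model estimation and partial observability.** Liu et al. (2022, 2023) and Chen, Bai and Mei (2022) established polynomial sample complexity for revealing POMDPs and predictive state representations. Our proof of Corollary 1 uses their operator decomposition.

Combining an online predictor with an optimized experiment is the estimation-to-decisions method of Foster et al. (2021). Definition 3 below is a squared, history-wise relative of the all-policy model-estimation coefficient of Chen, Mei and Bai (2022). Switching policies at a random step goes back at least to Kakade and Langford (2002). Our contribution is the reduction from slow estimation of continuations to fast regularized regret, together with the lower bounds.

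## 2 Algorithms Development

### 2.1 Planning with a Fixed Model: Error Decomposition

For a model $M=(u,P)$, the optimal policy is given by the standard recursion
$$Q_{M,H}=u,\qquad Q_{M,h}(s,a)=\mathbb E_{o\sim P_h(\cdot|s,a)}V_{M,h+1}(s,a,o),$$
$$V_{M,h}(s)=\eta\log\mathbb E_{a\sim\pi_{0,h}(\cdot|s)}e^{Q_{M,h}(s,a)/\eta},\qquad \pi_{M,h}=\pi_{0,h}\,e^{(Q_{M,h}-V_{M,h})/\eta}.\tag{2}$$
All these values lie in $[0,B]$. Substituting (2) into $J$ and telescoping gives
$$J(\pi_M;M)-J(\pi;M)=\eta\sum_h\mathbb E_{\pi,P}\,\mathrm{KL}\big(\pi_h(\cdot|s_h)\|\pi_{M,h}(\cdot|s_h)\big)=\eta\,\mathrm{KL}(P^\pi\|P^{\pi_M}).\tag{3}$$

The next proposition bounds the loss from planning in an incorrect model. Write $\mathbb E_{\pi,\pi',P}$ for expectation over a pair $y$ generated by $\pi$ and $\pi'$ under $P$ on a common prompt.

**Proposition 1 (Second-order decomposition).** Let $\hat u$ be any utility, let $\bar P$ be any kernel, and let $\hat\pi=\pi_{(\hat u,\bar P)}$. Define
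$$G=\max_\pi J(\pi;u^*,\bar P)-J(\hat\pi;u^*,\bar P),\qquad W_p=\max_\pi\mathbb E_{\hat\pi,\pi,\bar P}|\hat u(y)-u^*(y)|^p.$$
Then $G\le\min\{W_1,4W_2/\eta\}$, and
$$J(\pi^*)-J(\hat\pi)\lesssim G+\frac{B^2H}{\eta}D^2(\bar P,P^*;\hat\pi)+\frac{B^2\ell^2}{\eta}\sum_{h=1}^H\mathbb E_{\hat\pi,P^*}\Big[\mathrm{dist}_{s_h}(\bar P,P^*)^2+\frac1T\Big].\tag{4}$$

The last expectation is over histories generated by $\hat\pi$, which the learner can sample. The worst-case policy enters only through the continuation from those histories.

### 2.2 Learning with Online Iterative Training

**Local experiments.** Inequality (4) suggests testing $\bar P$ separately from each history.

**Definition 3 (Local exploration coefficient).** For any kernel $\bar P$, not necessarily in $\mathcal P$, and any history $s$, let $\rho(\bar P,s)$ be a policy attaining
$$\min_\rho\ \max_{P\in\mathcal P}\ \frac{\mathrm{dist}_s(\bar P,P)^2}{D_s^2(\bar P,P;\rho)+1/T}.$$
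The coefficient $d_{\rm loc}$ is the larger of $1$ and the supremum of this value over $\bar P$ and $s$.

**Estimation.** Set $\beta_{\mathcal U}=2\log(5|\mathcal U|/\delta)$ and $\beta_{\mathcal P}=2\log(5|\mathcal P|/\delta)$. Let $L_t(u)$ be the log-likelihood of the first $t-1$ preference labels, and let $\hat u_t$ maximize it over $\mathcal U$. Define
$$\mathcal U_t=\{u\in\mathcal U:L_t(u)\ge L_t(\hat u_t)-\beta_{\mathcal U}\},\qquad w_t(y)=\max_{u\in\mathcal U_t}|u(y)-\hat u_t(y)|.$$

For transitions we use only the exploration trajectories. Put $L_t(P)=\sum_{i<t}\log P(\tau_i^2)$ and $\mathcal P_0=\mathcal P$, and define
$$\mathcal P_t=\Big\{P\in\mathcal P_{t-1}:L_t(P)\ge\max_{P'\in\mathcal P_{t-1}}L_t(P')-\beta_{\mathcal P}\Big\},\qquad \bar P_t(\tau)=\frac{\sum_{P\in\mathcal P_t}e^{L_t(P)}P(\tau)}{\sum_{P\in\mathcal P_t}e^{L_t(P)}}.$$
The mixture $\bar P_t$ is itself a history-dependent kernel, obtained by updating the weights within the episode. Wherever a normalizer vanishes, we define the kernel arbitrarily.

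**Algorithm 1 (Iterative preference learning with local exploration).** For $t=1,\dots,T$:

1. Compute the main policy $\pi_t^1=\pi_{(\hat u_t,\bar P_t)}$ by (2).
2. For $p=1,2$, let $\pi_t^{{\rm u},p}$ maximize $\mathbb E_{\pi_t^1,\pi,\bar P_t}[w_t(y)^p]$ over $\pi$. Call the maximum $W_{t,p}$.
3. Let $\pi_t^{\rm glob}$ maximize $\max_{P,P'\in\mathcal P_t}\mathrm{TV}(P,P';\pi)$ over $\pi$.
4. Let $\pi_t^{\rm loc}$ draw $h$ uniformly from $[H]$, follow $\pi_t^1$ until $s_h$ is reached, and then follow $\rho(\bar P_t,s_h)$.
5. Let $\pi_t^2$ be the uniform mixture of $\pi_t^1,\pi_t^{{\rm u},1},\pi_t^{{\rm u},2},\pi_t^{\rm glob},\pi_t^{\rm loc}$. Run $(\pi_t^1,\pi_t^2)$ and record the comparison.

The algorithm does not take $d_{\mathcal U}$, $d_{\rm loc}$ or $\xi$ as input.

### 2.3 Theoretical Result

**Theorem 1.** Assume $u^*\in\mathcal U$ and $P^*\in\mathcal P$. With probability at least $1-\delta$, Algorithm 1 satisfies
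$$\mathrm{Reg}(T)\lesssim\frac{\kappa^{-1}d_{\mathcal U}\,\beta_{\mathcal U}\,\ell+B^2H\,d_{\rm loc}\,\beta_{\mathcal P}\,\ell^2}{\eta}.$$

A small $d_{\rm loc}$ requires only that continuations can be learned at the usual slow rate.

**Proposition 2.** Let $g\ge1$. Each of the following conditions implies $d_{\rm loc}\lesssim g\ell$.

(a) Definition 2 holds at every history and for every center in $\mathcal P$, with $\xi(n,4)\le\sqrt{gn}$ for all $n\le T$.

(b) For every history $s$ and every $n\le T$, some algorithm uses $n$ adaptive rollouts from $s$ and returns a kernel $\hat P$ such that, under each $P\in\mathcal P$, $\mathrm{dist}_s(\hat P,P)\le\sqrt{g/n}$ with probability at least $3/4$.

Conversely, (b) always holds with $g=4d_{\rm loc}(1+\log|\mathcal P|)$.

The algorithm in (b) appears only in the analysis, so the learner never has to return to $s$. Condition (a) is natural for families in which the continuation of a member is again a member, such as Example 1.

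**Corollary 1.** If every member of $\mathcal P$ is an $\alpha$-revealing POMDP with $S$ hidden states, then
$$d_{\rm loc}\lesssim H^2|\mathcal O|^2|\mathcal A|^2S^4\alpha^{-4}\ell^3.$$
Hence the regret is at most $\eta^{-1}\ell^5$ times a polynomial in $\kappa^{-1},d_{\mathcal U},B,H,|\mathcal O|,|\mathcal A|,S,\alpha^{-1},\beta_{\mathcal U},\beta_{\mathcal P}$.

The same algorithm also improves (1) without any assumption on continuations.

**Theorem 2.** Assume $u^*\in\mathcal U$, $P^*\in\mathcal P$, and Definition 2 with center $P^*$. Write $\xi_T=\xi(T,10\beta_{\mathcal P})$ and $\Gamma=\kappa^{-1}d_{\mathcal U}\beta_{\mathcal U}$. On the event of Theorem 1,
$$\mathrm{Reg}(T)+\eta\sum_{t,h}\mathbb E_{\pi^*,P^*}\mathrm{KL}\big(\pi_h^*(\cdot|s_h)\|\pi^1_{t,h}(\cdot|s_h)\big)\lesssim\sqrt{\Gamma T}+BH\xi_T,\tag{5}$$
$$\mathrm{Reg}(T)\lesssim\min\Big\{\sqrt{\Gamma T},\ \frac{\Gamma\ell+B^2\beta_{\mathcal P}}\eta\Big\}+B\ell\,\xi_T+BH\beta_{\mathcal P}.\tag{6}$$

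Inequality (5) saves a factor $\kappa^{-1/2}B$ in the first term of (1) and a factor $B$ in the second, and it retains the KL term. Inequality (6) makes the utility term logarithmic and moves the explicit factor $H$ to a term independent of $T$.

Finally, we show what cannot be improved.

**Theorem 3 (Lower bounds).** In each case below there are classes $\mathcal U,\mathcal P$ with the stated properties such that every learner suffers the stated regret on some member.

(a) Let $K=\lceil12\sqrt T\rceil$ and $\eta\le B/(8\log 2K)$. One can have $H=3$, $|\mathcal U|=1$, $|\mathcal P|=K^2$, and Definition 2 for every center in $\mathcal P$ with $\xi(n,\Delta)=4\sqrt{n(1+\Delta)}$, while
$$\mathbb E\,\mathrm{Reg}(T)\gtrsim B\sqrt T.$$

(b) Let $H\ge3$, $N\ge16$ and $X\ge1$ be integers, and put $K=(H-2)N$. Let $\eta\le B/(8\log2K)$ and $T\ge XK^2B^2/\eta^2$. One can have $|\mathcal U|=1$, $d_{\rm loc}\lesssim N$ and $\log|\mathcal P|=2X\log K$, while
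$$\mathbb E\,\mathrm{Reg}(T)\gtrsim\frac{B^2HN\log|\mathcal P|}{\eta\log^2K}.$$

(c) Let $N\ge8$, $\eta\le1/(2\log N)$ and $T\ge Ne^{2B}/\eta^2$. One can have $H=2$, $|\mathcal P|=1$, $|\mathcal U|=N$, $d_{\mathcal U}\le8N$ and $\pi_0$ uniform, while
$$\mathbb E\,\mathrm{Reg}(T)\gtrsim\frac{\kappa^{-1}N}{\eta\log N}.$$

In (a), take $B=1$ and the largest permitted $\eta$. Then $1/\eta$ and $\log|\mathcal P|$ are $O(\log T)$, and the other complexity parameters in (1) are constants. So no bound polynomial in these parameters and $\log T$ follows from the assumptions of (1). Some change of hypothesis, such as the one in Theorem 1, is necessary.

## 3 Conclusion, Limitation, and Future Research Direction

In multi-turn preference learning, KL regularization turns $n^{-1/2}$ estimation of continuations into polylogarithmic regret, even when the environment has hidden states. Learnability from the start of the episode is not enough.

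As in Xiong et al. (2024), the classes are finite, the exploration policy is not charged, and the guarantee is statistical. We do not claim that Algorithm 1 is computationally efficient. We have not optimized the logarithmic factors or the polynomial in Corollary 1. Theorem 3(c) also leaves open whether $d_{\mathcal U}$ and $\log|\mathcal U|$ must multiply for exponentially large utility classes. A natural next question is which of these rates survive when both policies are charged.

## A Notation Table

| Notation | Description |
|---|---|
| $u(y)$ | Utility difference on the pair $y=(\tau^1,\tau^2)$ |
| $\mathrm{TV}_s,\ D_s$ | Distances between continuation laws from history $s$ |
| $\mathrm{dist},\ \mathrm{dist}_s$ | Total variation distance maximized over policies |
| $\hat u_t,\ \bar P_t$ | Utility estimate and transition mixture |
| $w_t,\ W_{t,p}$ | Utility width and its largest $p$-th moment under $\bar P_t$ |
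| $\rho(\bar P,s),\ d_{\rm loc}$ | Local experiment and coefficient (Definition 3) |
| $\ell,\ \Gamma$ | $\log(eT)$ and $\kappa^{-1}d_{\mathcal U}\beta_{\mathcal U}$ |
| $\zeta_t$ | Prediction error $D^2(\bar P_t,P^*;\pi_t^2)$ |

## B Omitted Theoretical Proofs

### B.1 Proof of Proposition 1

The KL cost of a trajectory can be of order $BH$, so a direct change of measure loses a factor $H$. The following lemma avoids this loss by truncation.

**Lemma 1.** For all utilities $u,u'$, kernels $P,P'$, histories $s$ and actions $a$, with $\pi=\pi_{(u,P)}$,
$$|Q_{(u,P)}(s,a)-Q_{(u,P')}(s,a)|\le3B\ell\,\mathrm{dist}_s(P,P')+B/T,\tag{7}$$
$$\big|\max_{\pi'} J(\pi';u,P)-\max_{\pi'} J(\pi';u,P')\big|\le3B\ell\,\mathrm{dist}(P,P')+B/T,\tag{8}$$
$$J(\pi;u',P)-J(\pi;u',P')\le3B\ell\,\mathrm{dist}(P,P')+4B/T+2BH\,D^2(P,P';\pi).\tag{9}$$

*Proof.* Let $c(s)=\eta\,\mathrm{KL}(\pi(\cdot|s)\|\pi_0(\cdot|s))$ and $C=\sum_hc(s_h)$. Since $V_{(u,P)}\ge0$ and $u\le B$, the expected remaining cost under $(\pi,P)$ from any history is at most $B$. In particular, $0\le c\le B$.

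Consider the first step at which the running cost exceeds $2B(j-1)$. For $C$ to exceed $2Bj$, the cost from that step onward, including that step, must exceed $2B$. By Markov's inequality this has conditional probability at most $1/2$. Induction gives
$$\Pr\nolimits_{\pi,P}(C>2Bj)\le2^{-j}.$$
Take $j=\lceil\log_2T\rceil$, so that $2j+1\le3\ell$.

Let $\tilde\pi$ follow $\pi$, but switch permanently to $\pi_0$ just before the running cost would exceed $2Bj$. Under $P$, a switch has probability at most $1/T$ and loses at most $B$ in continuation value. The regularized return of $\tilde\pi$ lies in $[-2Bj,B]$ on every trajectory. Therefore
$$J(\tilde\pi;u,P')\ge J(\pi;u,P)-B/T-3B\ell\,\mathrm{dist}(P,P').$$
Exchanging $P$ and $P'$ proves (8). The same argument, started at $s$ with first action $a$ and with costs counted from the next step, proves (7).

For (9), write $C=\min\{C,2Bj\}+R$. The function $u'-\min\{C,2Bj\}$ contributes at most $3B\ell\,\mathrm{dist}(P,P')$. We have $0\le R\le BH$, and the tail bound gives $\mathbb E_{\pi,P}R\le4B/T$. By Lemma 3(ii),
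$$\mathbb E_{\pi,P'}R-\mathbb E_{\pi,P}R\le4B/T+2BH\,D^2(P,P';\pi).\qquad\blacksquare$$

*Proof of Proposition 1.* Put $\pi^\circ=\pi_{(u^*,\bar P)}$ and $f=u^*-\hat u$. Let $p$ and $p^\circ$ be the trajectory laws of $\hat\pi$ and $\pi^\circ$ under $\bar P$. Since $\hat\pi$ is optimal for $(\hat u,\bar P)$,
$$G\le\mathbb E_{p^\circ}f-\mathbb E_pf\le W_1.$$

Let $b(x)=\mathbb E_p[f|x]$. By Jensen's inequality, $(f-b)^2$ has mean at most $W_2$ under both $p$ and $p^\circ$. The two laws have the same prompt marginal, so Cauchy–Schwarz gives
$$G\le\sum_\tau(p^\circ-p)(f-b)\le D(p,p^\circ)\Big(2\sum_\tau(p+p^\circ)(f-b)^2\Big)^{1/2}\le2D(p,p^\circ)\sqrt{W_2}.$$
By (3), $D^2(p,p^\circ)\le\mathrm{KL}(p\|p^\circ)=G/\eta$. Hence $G\le4W_2/\eta$.

Next, let $F(\tau)=\eta\sum_h\mathrm{KL}(\hat\pi_h(\cdot|s_h)\|\pi^\circ_h(\cdot|s_h))$. At each history, $\pi^*$ is the exponential tilt of $\pi^\circ$ by $(Q_{(u^*,P^*)}-Q_{(u^*,\bar P)})/\eta$. Thus (3) and the second part of Lemma 4 give
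$$J(\pi^*)-J(\hat\pi)\le2\,\mathbb E_{\hat\pi,P^*}F+\frac1\eta\sum_h\mathbb E_{\hat\pi,P^*}\max_a\big|Q_{(u^*,P^*)}-Q_{(u^*,\bar P)}\big|^2(s_h,a).$$
The last sum is bounded by (7). The first part of Lemma 4 gives $0\le F\le HB^2/(2\eta)$, and (3) gives $\mathbb E_{\hat\pi,\bar P}F=G$. By Lemma 3(ii),
$$\mathbb E_{\hat\pi,P^*}F\le2G+\frac{HB^2}\eta D^2(\bar P,P^*;\hat\pi).$$
This proves (4). ∎

### B.2 Proofs of Theorems 1 and 2

Let $\mathbb E_t$ denote expectation given the rounds before $t$, and put $\zeta_t=D^2(\bar P_t,P^*;\pi_t^2)$.

**Lemma 2.** With probability at least $1-\delta$, the following statements all hold.

(i) For all $t\le T+1$, $u^*\in\mathcal U_t$ and $P^*\in\mathcal P_t$. Every $P\in\mathcal P_t$ satisfies $\sum_{i<t}D^2(P,P^*;\pi_i^2)\le2\beta_{\mathcal P}$.

(ii) $\sum_t\zeta_t\le\beta_{\mathcal P}$.

(iii) $\sum_t\mathbb E_tw_t(y_t)^2\lesssim\Gamma\ell$ and $\sum_t\mathbb E_tw_t(y_t)\lesssim\sqrt{\Gamma T}$.

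*Proof.* We use five events, each with failure probability at most $\delta/5$.

Lemma 5(i) and a union bound give, for all $P\in\mathcal P$ and all $t$,
$$0\le\sum_{i<t}D^2(P,P^*;\pi_i^2)\le L_t(P^*)-L_t(P)+\beta_{\mathcal P}.$$
So $P^*$ is never removed, and the bound in (i) follows from the definition of $\mathcal P_t$.

Apply the same argument to the labels, conditionally on the observed pairs. It gives $u^*\in\mathcal U_t$ and, by Lemma 3(v),
$$\sum_{i<t}\big(u(y_i)-u^*(y_i)\big)^2\le10\kappa^{-1}\beta_{\mathcal U}\qquad\text{for all }u\in\mathcal U_t.\tag{10}$$

For (ii), let $Z_t=\sum_{P\in\mathcal P_t}e^{L_t(P)}$. The sets $\mathcal P_t$ decrease, so $\bar P_t(\tau_t^2)\ge Z_{t+1}/Z_t$. Since $P^*\in\mathcal P_{T+1}$,
$$\sum_t\log\frac{P^*(\tau_t^2)}{\bar P_t(\tau_t^2)}\le L_{T+1}(P^*)-\log\frac{Z_{T+1}}{Z_1}\le\log|\mathcal P|.$$
Lemma 5(i), applied to the predictions $\bar P_t$, now gives (ii).

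For (iii), choose $u_t\in\mathcal U_t$ maximizing $|u(y_t)-u^*(y_t)|$, and set $f_t=u_t-u^*$. Then $w_t(y_t)\le2|f_t(y_t)|$. Note that $\kappa^{-1}\ge4+B^2$. By (10) and Lemma 6,
$$\sum_tw_t(y_t)^2\lesssim\Gamma\ell,\qquad \sum_tw_t(y_t)\lesssim\sqrt{\Gamma T}.$$
Two applications of Lemma 5(ii) pass to conditional expectations, using $w_t\le2B$. For the squares, the added term is $O(B^2\log(5/\delta))=O(\Gamma)$. For the first powers it can be taken to be $O(B\min\{\log(5/\delta),T\})=O(\sqrt{\Gamma T})$. ∎

Work on this event, and let $G_t$ be the quantity $G$ of Proposition 1 for $(\hat u_t,\bar P_t)$. Since $u^*\in\mathcal U_t$,
$$G_t\le\min\{W_{t,1},\,4W_{t,2}/\eta\}.$$
By linearity, the values of $D^2(\bar P_t,P^*;\cdot)$ at the five components of $\pi_t^2$ sum to $5\zeta_t$.

*Proof of Theorem 1.* Given the prompt, the two trajectories of a pair are independent. Hence the laws of a pair generated by $(\pi_t^1,\pi_t^{{\rm u},2})$ under $\bar P_t$ and under $P^*$ are at squared Hellinger distance at most $5\zeta_t$. Lemma 3(ii) gives
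$$W_{t,2}\le10\,\mathbb E_tw_t(y_t)^2+40B^2\zeta_t.$$
Consequently,
$$\sum_tG_t\lesssim(\Gamma\ell+B^2\beta_{\mathcal P})/\eta.\tag{11}$$

Let $\pi^{\rm loc}_{t,[h]}$ be the component of $\pi_t^{\rm loc}$ that switches at step $h$. Definition 3, followed by Lemma 3(iii) with conditioning on $s_h$, gives
$$\begin{aligned}\mathbb E_{\pi_t^1,P^*}\mathrm{dist}_{s_h}(\bar P_t,P^*)^2&\le d_{\rm loc}\Big(\mathbb E_{\pi_t^1,P^*}D^2_{s_h}\big(\bar P_t,P^*;\rho(\bar P_t,s_h)\big)+\frac1T\Big)\\&\le d_{\rm loc}\Big(4D^2(\bar P_t,P^*;\pi^{\rm loc}_{t,[h]})+\frac1T\Big).\end{aligned}$$
The sum of the right side over $h$ is at most $Hd_{\rm loc}(20\zeta_t+1/T)$. Substitute this and $D^2(\bar P_t,P^*;\pi_t^1)\le5\zeta_t$ into (4):
$$J(\pi^*)-J(\pi_t^1)\lesssim G_t+\frac{B^2Hd_{\rm loc}\ell^2}\eta\Big(\zeta_t+\frac1T\Big).$$
Summing over $t$ and using (11) and Lemma 2(ii) proves the theorem. ∎

*Proof of Theorem 2.* Put $r_t=\mathrm{dist}(\bar P_t,P^*)$. By convexity, $r_t$ is at most the diameter of $\mathcal P_t$. By the triangle inequality, this diameter is at most $2\,\mathrm{TV}(P_t,P^*;\pi_t^{\rm glob})$ for some $P_t\in\mathcal P_t$. Lemma 2(i) gives
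$$\sum_{i<t}\mathrm{TV}(P_t,P^*;\pi_i^{\rm glob})^2\le10\beta_{\mathcal P},$$
so $\sum_tr_t\le2\xi_T$. Also $W_{t,1}\le5\,\mathbb E_tw_t(y_t)+4Br_t$, and therefore
$$\sum_tW_{t,1}\lesssim\sqrt{\Gamma T}+B\xi_T.\tag{12}$$

Let $\hat Q,\hat V$ be the values of $(\hat u_t,\bar P_t)$. As in the value decomposition of Xiong et al. (2024), substituting (2) gives, for $\pi\in\{\pi^*,\pi_t^1\}$,
$$J(\pi)+\eta\sum_h\mathbb E_{\pi,P^*}\mathrm{KL}(\pi_h\|\pi^1_{t,h})=\mathbb E_{d_0}\hat V_1+\mathbb E_{\pi,P^*}[u^*-\hat u_t]+\sum_{h<H}\mathbb E_{\pi,P^*}[\hat V_{h+1}-\hat Q_h].$$
The last $H$ integrands lie in $[-B,B]$. Replacing $P^*$ by $\bar P_t$ changes each of their expectations by at most $2Br_t$, and makes the final sum vanish. Subtracting the identities for $\pi^*$ and $\pi_t^1$ bounds the round-$t$ term on the left of (5) by $W_{t,1}+4BHr_t$. With (12), this proves (5).

For (6), write
$$J(\pi^*)-J(\pi_t^1)=\big[J(\pi^*)-\max_\pi J(\pi;u^*,\bar P_t)\big]+G_t+\big[J(\pi_t^1;u^*,\bar P_t)-J(\pi_t^1)\big].$$
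By (8) and (9), this is at most $G_t+6B\ell r_t+5B/T+10BH\zeta_t$. Sum over $t$, and bound $\sum_tG_t$ by either (11) or (12). ∎

### B.3 Proof of Proposition 2

Fix $\bar P$ and $s$. Diameters are taken with respect to $\mathrm{dist}_s$. We first show that for every $n\le T$ there is a policy $\rho_n$ such that
$$\mathcal C_n=\Big\{P\in\mathcal P:D_s^2(\bar P,P;\rho_n)\le\frac1{128n}\Big\}\quad\text{has diameter at most }2\sqrt{g/n}.\tag{13}$$

**Under (a).** Construct policies $\pi_1,\dots,\pi_n$ as follows. Let
$$\mathcal B_i=\Big\{P\in\mathcal P:\sum_{j<i}D_s^2(\bar P,P;\pi_j)\le1\Big\},$$
and let $\pi_i$ attain the diameter of $\mathcal B_i$. If $\mathcal B_i$ is empty, choose $\pi_i$ arbitrarily. Let $\rho_n$ be the uniform mixture of these policies. Then $\mathcal C_n\subseteq\mathcal B_i$ for all $i\le n$.

Suppose $P\in\mathcal C_n$. For each $i$, the triangle inequality provides $P_i\in\mathcal B_i$ with $\mathrm{TV}_s(P_i,P;\pi_i)\ge\frac12\mathrm{diam}(\mathcal C_n)$. Since both $P_i$ and $P$ lie in $\mathcal B_i$, we have $\sum_{j<i}\mathrm{TV}_s(P_i,P;\pi_j)^2\le4$. The condition with center $P$ gives $\frac n2\mathrm{diam}(\mathcal C_n)\le\sqrt{gn}$, which is (13).

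**Under (b).** Run the given algorithm in the environment $\bar P$, as in the lower-bound arguments of Foster et al. (2021). Let $\rho_n$ be the mixture of its policies, averaged over the $n$ rounds and over the randomness of the run.

For $P\in\mathcal C_n$, Lemma 3(iv) shows that the laws of the run under $\bar P$ and $P$ are within total variation $\sqrt{7/128}<1/4$. So, under $\bar P$, the output is within $\sqrt{g/n}$ of $P$ with probability greater than $1/2$. For any two members of $\mathcal C_n$ these events intersect, which proves (13).

**Combining the scales.** Let $n$ range over the powers of two in $[1,T]$. If $\mathcal C_n$ is nonempty, choose $P^{(n)}\in\mathcal C_n$ and a policy $\rho_n'$ attaining $\mathrm{dist}_s(\bar P,P^{(n)})$. Every $P\in\mathcal C_n$ then satisfies
$$\mathrm{dist}_s(\bar P,P)\le\mathrm{TV}_s(\bar P,P;\rho_n')+2\,\mathrm{dist}_s(P^{(n)},P)\le D_s(\bar P,P;\rho_n')+4\sqrt{g/n}.\tag{14}$$
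Let $\rho$ be the uniform mixture of the $O(\ell)$ policies $\rho_n$ and $\rho_n'$, and fix $P\in\mathcal P$.

If $P\notin\mathcal C_1$, then $\mathrm{dist}_s(\bar P,P)^2\le1\le128D_s^2(\bar P,P;\rho_1)$. Otherwise take the largest scale $n$ with $P\in\mathcal C_n$. Either $2n>T$, so that $1/n<2/T$, or $P\notin\mathcal C_{2n}$, so that $1/n\le256D_s^2(\bar P,P;\rho_{2n})$. Using (14) and linearity, in every case
$$\mathrm{dist}_s(\bar P,P)^2\lesssim g\ell\,D_s^2(\bar P,P;\rho)+g/T.$$
Thus $d_{\rm loc}\lesssim g\ell$.

**The converse.** In rollout $i$ from $s$, let $\bar P_i$ be the Bayes mixture of the continuation laws under a uniform prior on $\mathcal P$, and play $\rho(\bar P_i,s)$. The cumulative log-loss of this mixture exceeds that of the true kernel $P$ by at most $\log|\mathcal P|$. Since $D^2\le\mathrm{KL}$,
$$\mathbb E\sum_{i\le n}D_s^2\big(\bar P_i,P;\rho(\bar P_i,s)\big)\le\log|\mathcal P|.$$
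Return $\bar P_i$ for a uniformly random $i$. Its expected squared distance from $P$ is at most $d_{\rm loc}(1+\log|\mathcal P|)/n$. Markov's inequality finishes the proof. ∎

### B.4 Proof of Corollary 1

We verify Proposition 2(a). Fix a center $P$ and a history $s$ at step $h<H$; at step $H$ all distances vanish. From $s$, every model is a revealing POMDP started from its own filter distribution. Primes refer to a second model $P'$. Note that $\alpha\le1$.

A *level-$k$ prefix* is a sequence $\omega=(a_h,o_h,\dots,o_{k-1},a_k)$, and $\pi(\omega)$ is the product of its action probabilities. Let $m(\omega)\in\mathbb R_+^S$ list the joint probabilities under $P$ of the observations in $\omega$ and the state $z_{k+1}$, with the actions held fixed. Define
$$q(\omega)=\mathsf E_km(\omega),\qquad M_k(o,a)=\mathsf E_{k+1}\mathsf T_{k+1,a}\,\mathrm{diag}(\mathsf E_k(o|\cdot))\,\mathsf E_k^+.$$
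Then $q(\omega,o,a)=M_k(o,a)q(\omega)$. At each level,
$$\sum_\omega\pi(\omega)\|q(\omega)-q'(\omega)\|_1\le2\,\mathrm{TV}_s(P,P';\pi),$$
with equality at level $H-1$.

In a product of the operators $M'$, the interior factors $\mathsf E'^+\mathsf E'$ cancel. What remains is the mass-preserving evolution of the POMDP applied to the signed vector $\mathsf E_k'^+v$. Hence, for any level-$k$ prefix $\omega$, any vector $v$ and any $k'\ge k$,
$$\sum_{\text{extensions to level }k'}\pi(\text{extension}\mid\omega)\,\|M'_{k'-1}\cdots M'_kv\|_1\le\|v\|_1/\alpha.\tag{15}$$

Put $R_{h-1}=\sum_a\pi(a|s)\|q'(a)-q(a)\|_1$. For $h\le k\le H-2$, put
$$R_k=\sum_{\omega\text{ of level }k}\ \sum_{o,a}\pi(\omega,o,a)\,\|(M_k'-M_k)(o,a)\,q(\omega)\|_1.$$
We claim that
$$2\,\mathrm{TV}_s(P,P';\pi)\le\frac1\alpha\sum_kR_k,\qquad R_k\le\frac4\alpha\mathrm{TV}_s(P,P';\pi).\tag{16}$$
The first inequality follows by telescoping the difference of the operator products and applying (15). The second follows from (15) and the identity
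$$(M_k'-M_k)q(\omega)=M_k'\big(q(\omega)-q'(\omega)\big)+q'(\omega,o,a)-q(\omega,o,a).$$

For fixed $(k,o,a)$, the corresponding part of $R_k$ equals $\int N\,d\nu$, where
$$N(b)=\|(M_k'-M_k)(o,a)\mathsf E_kb\|_1,\qquad \nu=\sum_{\omega:\,m(\omega)\ne0}\pi(\omega,o,a)\|m(\omega)\|_1\,\delta_{m(\omega)/\|m(\omega)\|_1}.$$
The seminorm $N$ is at most $(2/\alpha)\|\cdot\|_1$ and does not depend on $\pi$. The measure $\nu$ has mass at most one and does not depend on $P'$. The terms of $R_{h-1}$ have the same form, with $N(b)=\|q'(a)-q(a)\|_1\|b\|_1$ and $\nu$ a point mass of weight $\pi(a|s)$.

Now take sequences satisfying the premise of Definition 2 at $s$. By (16) and Cauchy–Schwarz, each of these at most $H|\mathcal O||\mathcal A|$ parts satisfies $\sum_{i<t}\int N_t\,d\nu_i\le4\sqrt{n\Delta}/\alpha$. By Lemma 7 and (16), the condition holds with
$$\xi(n,\Delta)\lesssim H|\mathcal O||\mathcal A|S\alpha^{-2}\big(S+\sqrt{n\Delta}\big)\log(e(n+1)).$$
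Proposition 2(a) therefore applies with $g\lesssim(H|\mathcal O||\mathcal A|S^2\alpha^{-2}\ell)^2$. ∎

### B.5 Proof of Theorem 3

**Construction for (a) and (b).** Let $m=H-2$, $K=mN\ge16$, $\gamma\in(0,1/4]$ and $\varepsilon=\gamma/K$. Assume that
$$B\gamma\ge2\eta\log2K.\tag{17}$$
The prompt is uniform on $[X]$, and the actions are $0,1,\dots,N$. The reference policy gives probability $1/(2K)$ to each nonzero action.

The observations $o_1,\dots,o_m$ are independent and uniform on $[K]$. We call step $i+1$, which follows $o_i$, *gate $i$*. If $i$ is the first gate at which the agent plays a nonzero action $j$, the *exit* of the trajectory is $(i,o_i,j)$. A trajectory may have no exit. Exits range over $\Theta=[m]\times[K]\times[N]$, which has size $K^2$.

A model is indexed by $\theta\in\Theta^X$. Its last observation $o_{m+1}$ consists of independent bits
$$Y\sim\mathrm{Ber}\big(\tfrac12+\gamma\mathbf 1\{\text{exit}=\theta_x\}\big),\qquad Z_\vartheta\sim\mathrm{Ber}\big(\tfrac12+\varepsilon\mathbf 1\{\vartheta=\theta_x\}\big)\quad(\vartheta\in\Theta).$$
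The utility is $BY$. It is known, so the labels carry no further information.

For two models with $\theta_x\ne\theta'_x$, any policy, and any history $s$ with prompt $x$ before the last observation,
$$\varepsilon\le\mathrm{TV}_s\le2\varepsilon+\gamma\Pr\big(\text{exit}\in\{\theta_x,\theta_x'\}\mid s\big).\tag{18}$$
The lower bound uses the bit $Z_{\theta_x}$. The upper bound follows by coupling the bits.

**Regret.** Consider the policy that follows $\pi_0$, except that it takes the exit $\theta_x$ when that exit is available. This happens with probability at least $1/(2K)$ and then costs $\eta\log2K$. By (17), $J(\pi^*)\ge B/2+B\gamma/(4K)$.

Define $q_t(x,\vartheta)=K\Pr_{\pi_t^1}(\text{exit}=\vartheta\mid x)$. This quantity is determined by $\pi_t^1$ alone, lies in $[0,1]$, and has average at most $1/K$ over $\vartheta$. Dropping the learner's KL cost gives
$$J(\pi^*)-J(\pi_t^1)\ge\frac{B\gamma}K\Big(\frac14-\frac1X\sum_xq_t(x,\theta_x)\Big).$$

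Draw $\theta$ uniformly. Fix $x$ and the other coordinates of $\theta$, and consider the null environment in which all bits are fair on prompt $x$. For $v\le1/4$ we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+v))\le4v^2$. Each trajectory has at most one exit. By the chain rule, the KL divergence from the null law of the first $t-1$ rounds to their law under $\theta$, averaged over $\theta_x$, is at most
$$\frac{2(t-1)}X\Big(\frac{4\gamma^2}{K^2}+4\varepsilon^2\Big)=\frac{16(t-1)\gamma^2}{XK^2}.$$
Put $T_0=XK^2/(2048\gamma^2)$. For $t-1\le T_0$, Pinsker's and Jensen's inequalities give $\mathbb E\,q_t(x,\theta_x)\le1/K+1/16\le1/8$. Hence, for some $\theta$,
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{B\gamma}{8K}\min\{T,T_0\}.\tag{19}$$

**Part (a).** Take $m=X=1$, $N=K=\lceil12\sqrt T\rceil$ and $\gamma=1/4$. Then (17) holds and $T_0\ge T$, so (19) is of order $B\sqrt T$.

At the start of an episode each exit has probability at most $1/K$. Thus (18) gives $\varepsilon\le\mathrm{TV}\le4\varepsilon$ for all distinct models and all policies. Under the premise of Definition 2, $P_t\ne P$ therefore forces $(t-1)\varepsilon^2\le\Delta$. The sum in the conclusion is at most
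$$4\varepsilon\min\{n,1+\Delta/\varepsilon^2\}\le4\sqrt{n(1+\Delta)}.$$

**Part (b).** Take $\gamma=2\eta\log(2K)/B$. Then $T\ge T_0$, and (19) gives $\mathbb E\,\mathrm{Reg}(T)\gtrsim B^2XK/(\eta\log K)$, which is the stated bound.

It remains to bound $d_{\rm loc}$. Let $\rho_0$ always play a uniformly random nonzero action. We claim that for all $s$ and all $P,P'\in\mathcal P$,
$$\mathrm{dist}_s(P,P')^2\le16N\,D_s^2(P,P';\rho_0).\tag{20}$$
This is trivial if $\theta_x=\theta_x'$ or if $s$ is at step $H$. There are three other cases.

- An exit has already occurred. Then $\mathrm{TV}_s$ does not depend on the policy, so $\mathrm{dist}_s\le D_s$.
- No exit has occurred, and $\theta_x$ or $\theta_x'$ is available at the current gate. Then $\rho_0$ takes it with probability $1/N$, so $D_s^2\ge\gamma^2/N$. By (18), $\mathrm{dist}_s\le3\gamma$.
- Otherwise, each of the two exits is impossible or requires a specified future symbol. Then (18) gives $\mathrm{dist}_s\le4\varepsilon\le4D_s$.

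This proves (20). Given any $\bar P$, let $\hat P\in\mathcal P$ minimize $D_s(\bar P,\cdot\,;\rho_0)$, and let $\rho'$ attain $\mathrm{dist}_s(\bar P,\hat P)$. For $P\in\mathcal P$ we have $D_s(\hat P,P;\rho_0)\le2D_s(\bar P,P;\rho_0)$. As in (14),
$$\mathrm{dist}_s(\bar P,P)\le D_s(\bar P,P;\rho')+16\sqrt N\,D_s(\bar P,P;\rho_0).$$
The equal mixture of $\rho'$ and $\rho_0$ shows that $d_{\rm loc}\lesssim N$.

**Part (c).** There is one prompt, and the actions are $[N]$. Whatever the first action, the observation is *rare* with probability $p=e^{-B}$. Put $\gamma=2\eta\log N\le1$, and for $\theta\in[N]$ define
$$u_\theta(\tau)=\mathbf 1\{o_1\text{ is rare}\}\big(B-1+\gamma\mathbf 1\{a_2=\theta\}\big).$$

We first bound $d_{\mathcal U}$. Definition 1 involves $N$ functions $f$, with values in $\{0,\pm\gamma,\pm2\gamma\}$. Let $n_f$ count the indices $t\ge2$ with $f_t=f$ and $f(y_t)\ne0$. The left side of Definition 1 is at most $2\gamma\sum_fn_f$. The sum on the right is at least $\frac{\gamma^2}2\sum_fn_f^2\ge\frac{\gamma^2}{2N}(\sum_fn_f)^2$. Hence $d_{\mathcal U}\le8N$.

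Let $q_t^i(\theta)$ be the probability that $\pi_t^i$ plays $a_2=\theta$, given a rare observation. Comparison with the policy that plays $\theta$ in that case and otherwise follows $\pi_0$ gives
$$J(\pi^*)-J(\pi_t^1)\ge p\gamma\big(\tfrac12-q_t^1(\theta)\big).$$

As the null environment, take the utility without the term $\gamma\mathbf 1\{a_2=\theta\}$. A shift of $\gamma$ in the logit produces a KL divergence of at most $\frac{\gamma^2}2\max\sigma'$, where the maximum is over the shifted interval. If exactly one trajectory is rare, this maximum is at most $e^{1-B}=ep$. If both are rare, which has probability $p^2$, it is at most $1/4$. So round $t$ contributes a conditional divergence of at most
$$\big(\tfrac e2+\tfrac18\big)\gamma^2p^2\big(q_t^1(\theta)+q_t^2(\theta)\big).$$
Its average over $\theta$ is at most $3\gamma^2p^2/N$.

Put $T_0=N/(96\gamma^2p^2)\le T$. For $t-1\le T_0$ and uniform $\theta$, Pinsker's inequality gives $\mathbb E\,q_t^1(\theta)\le1/N+1/8\le1/4$. Hence, for some $\theta$,
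$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{p\gamma T_0}4=\frac{Ne^B}{768\,\eta\log N}.$$
Finally, $\kappa^{-1}\le4e^B$. ∎

## C Technical Lemmas

**Lemma 3 (Hellinger distance).**

(i) $\mathrm{TV}\le D$ and $D^2\le\mathrm{KL}$. Moreover, $D^2$ is subadditive over products.

(ii) If $0\le f\le R$, then $\mathbb E_pf\le2\,\mathbb E_qf+2RD^2(p,q)$.

(iii) For joint laws of $(X,Y)$, $\mathbb E_{X\sim p}D^2(p_{Y|X},q_{Y|X})\le4D^2(p,q)$.

(iv) For laws of a sequence $Y_{1:n}$, $D^2(p,q)\le7\,\mathbb E_p\sum_iD^2\big(p(\cdot|Y_{<i}),q(\cdot|Y_{<i})\big)$, where the conditional laws are those of $Y_i$.

(v) For $a,b\in[-B,B]$, $D^2(\mathrm{Ber}(\sigma(a)),\mathrm{Ber}(\sigma(b)))\ge\kappa(a-b)^2/5$.

*Proof.* Part (i) is standard. Part (ii) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. Part (iii) is Lemma A.5 of Foster and Rakhlin (2023), and (iv) is Lemma D.2 of Foster et al. (2024).

For (v), let $\phi=\arcsin\sqrt\sigma$. On $[-B,B]$ we have $\phi'=\frac12\sqrt{\sigma'}\ge\frac12\sqrt\kappa$. With $v=|\phi(a)-\phi(b)|\le\pi/2$, the squared distance equals $4\sin^2(v/2)\ge8v^2/\pi^2\ge\kappa(a-b)^2/5$. ∎

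**Lemma 4 (Exponential tilting).** Let $q'\propto qe^k$ with $|k|\le r$. Then $\mathrm{KL}(q\|q')\le r^2/2$. Moreover, for every distribution $p$,
$$\mathrm{KL}(p\|q')\le2\,\mathrm{KL}(p\|q)+r^2.$$

*Proof.* Hoeffding's lemma gives $\mathrm{KL}(q\|q')=\log\mathbb E_qe^k-\mathbb E_qk\le r^2/2$. By Pinsker's inequality,
$$\mathrm{KL}(p\|q')-\mathrm{KL}(p\|q)=\mathrm{KL}(q\|q')+\mathbb E_qk-\mathbb E_pk\le\frac{r^2}2+r\sqrt{2\,\mathrm{KL}(p\|q)}\le r^2+\mathrm{KL}(p\|q).\qquad\blacksquare$$

**Lemma 5 (Standard martingale bounds; see Zhang, 2023).** Each statement holds with probability at least $1-\delta$, simultaneously for all $n$.

(i) If $Y_t$ has conditional law $p_t$ and $q_t$ is a predictable distribution, then
$$\sum_{t\le n}D^2(p_t,q_t)\le\sum_{t\le n}\log\frac{p_t(Y_t)}{q_t(Y_t)}+2\log\frac1\delta.$$

(ii) If $X_t\in[0,R]$ is adapted, then $\sum_{t\le n}\mathbb E_tX_t\le2\sum_{t\le n}X_t+2R\log(1/\delta)$.

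*Proof.* We have $\mathbb E_t\sqrt{q_t(Y_t)/p_t(Y_t)}\le e^{-D^2(p_t,q_t)/2}$ and $\mathbb E_te^{-X_t/R}\le e^{-\mathbb E_tX_t/(2R)}$. Apply Ville's inequality to the two resulting nonnegative supermartingales. ∎

**Lemma 6 (The Eluder coefficient controls squares).** Let $f_t=u_t-u^*$ with $u_t\in\mathcal U$, and suppose $\sum_{i<t}f_t(y_i)^2\le\beta$ for all $t\le T$. Put $\Lambda=d_{\mathcal U}(2+\beta+4B^2)$. Then
$$\sum_tf_t(y_t)^2\lesssim\Lambda\ell,\qquad\sum_t|f_t(y_t)|\lesssim\sqrt{\Lambda T}.$$

*Proof.* Take any set $I$ of $n\le T-1$ indices. Put $k=\lfloor(T-1)/n\rfloor$, so that $T-1\le2kn$. Form a sequence of length $T$ as follows. Start with a pair of identical trajectories. Then list $k$ consecutive copies of $(f_t,y_t)$ for each $t\in I$, in increasing order of $t$. Fill the remaining positions with the zero function. Since $|f_t|\le2B$, Definition 1 gives
$$k^2\Big(\sum_{t\in I}|f_t(y_t)|\Big)^2\le d_{\mathcal U}\big(T-1+k^2n(\beta+4B^2)\big)\le k^2n\Lambda.$$
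Following Russo and Van Roy (2013), let $I$ index the $n$ largest values of $|f_t(y_t)|$. The $n$-th largest is then at most $\sqrt{\Lambda/n}$ for $n\le T-1$, and the smallest is at most $\sqrt{\Lambda/(T-1)}$. Summing proves both claims. ∎

The last lemma plays the role of the $\ell_1$ elliptical potential lemmas of Liu et al. (2022, 2023). Its proof adapts the determinant argument behind barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 7 (Potential bound for seminorms).** Let $N_1,\dots,N_n$ be seminorms on $\mathbb R^S$ with $N_t\le R\|\cdot\|_1$. Let $\nu_1,\dots,\nu_n$ be measures of mass at most one on the probability simplex. If $\sum_{i<t}\int N_t\,d\nu_i\le\beta$ for all $t$, then
$$\sum_{t\le n}\int N_t\,d\nu_t\le2S(RS+\beta)\log(e(n+1)).$$

*Proof.* For a measure $\mu$, let $\Phi(\mu)=\int|\det(b_1,\dots,b_S)|\,d\mu^{\otimes S}$. Let $\mu_t$ be $\sum_{i<t}\nu_i$ plus a unit mass at each standard basis vector. Then $\Phi(\mu_1)=S!$, and Hadamard's inequality gives $\Phi(\mu_{n+1})\le(S+n)^S$.

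Cramer's rule and the triangle inequality give
$$|\det(b_1,\dots,b_S)|\,N_t(b)\le\sum_{j=1}^S|\det(b_1,\dots,b_{j-1},b,b_{j+1},\dots,b_S)|\,N_t(b_j).$$
Integrate $b$ against $\nu_t$ and each $b_j$ against $\mu_t$. With $\Psi_t=\int|\det|\,d\nu_t\,d\mu_t^{\otimes(S-1)}$, we obtain
$$\Phi(\mu_t)\int N_t\,d\nu_t\le S\Psi_t\int N_t\,d\mu_t\le S\Psi_t(RS+\beta).$$
Expanding the product measure shows that $S\Psi_t\le\Phi(\mu_{t+1})-\Phi(\mu_t)$. Put $x_t=\Phi(\mu_{t+1})/\Phi(\mu_t)-1$. Since also $\int N_t\,d\nu_t\le R$,
$$\int N_t\,d\nu_t\le(RS+\beta)\min\{1,x_t\}\le2(RS+\beta)\log(1+x_t).$$
The logarithms telescope to at most $\log\big((S+n)^S/S!\big)\le S\log(e(n+1))$. ∎
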